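# On the matrix equations that admit a low-rank ADI iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4], the agreement of several low-rank methods for continuous-time algebraic Riccati equations was traced back to one property: the residual keeps the rank of the constant term. Here we ask which $n\times n$ matrix equations $\mathcal F(X)+Q=0$ allow an iteration with this property. We assume that $\mathcal F$ is an analytic map on a convex open set of Hermitian matrices, and that at some point its derivative is invertible and maps a matrix of rank three to a matrix of rank at least six. By an ADI step we mean a positive semidefinite rank-one update with a free complex shift that keeps a residual positive semidefinite and of rank at most one, for an open set of iterates and residuals. We prove that such a step exists if and only if the equation is an algebraic Riccati equation in a general form. This form comprises the continuous-time and discrete-time equations and variants in which the unknown is transposed. A corresponding result holds for nonsymmetric equations. The proof rests on a rigidity theorem: under a similar rank condition, an analytic map whose derivatives send rank one to rank at most $d$ is a linear fractional transformation of $d$ copies of $X$ or $X^T$. For such equations with $d\ge2$, no transposes, generic coefficients and a constant term of rank $p$, the smallest residual rank of a matrix of rank $k$ is exactly $\varrho=p+(d-2)k$, provided that $n\ge(k+1)\varrho$.

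## 1. Introduction

Large-scale continuous-time algebraic Riccati equations (CAREs)
$$0=\mathcal R(X):=A^HX+XA+C^HC-XBB^HX \tag{1.1}$$
with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$ and $m,p\ll n$ are usually solved by methods that generate approximations $X_j=Z_jY_jZ_j^H$ of low rank. One of the most effective is the RADI algorithm of Benner, Bujanović, Kürschner and Saak [2]. Each step takes a freely chosen shift, solves a shifted linear system and appends $p$ columns to $Z_j$. The rank of $X_j$ grows, but $\mathcal R(X_j)$ remains positive semidefinite of rank at most $p$. This keeps the cost of a step constant and makes the residual norm cheap to evaluate.

Bertram and Faßbender showed that the rank of the residual determines the method [4, Theorem 4.1]. On a given block rational Krylov subspace there is exactly one approximation of full rank whose residual has rank $p$, and $Y_j^{-1}$ solves a small Lyapunov equation.

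Iterations that preserve the residual rank are also known for Lyapunov and Sylvester equations [3, 16]; see [15] for a common derivation in the linear case. They have recently been found for nonsymmetric and discrete-time Riccati equations [17, 18, 19]. For other equations the search has been less successful. In the ADI method for generalized Lyapunov equations [1] and in the RADI-type method for stochastic Riccati equations [7], the number of columns grows geometrically and has to be truncated. All of these works construct a method for a given class of equations. To our knowledge, it has not been determined for which equations such a method exists.

We answer this question for rank-one updates with a free shift. Consider
$$\mathcal F(X)+Q=0, \tag{1.2}$$
where $\mathcal F$ is an analytic map between Hermitian matrices. We do not assume that $\mathcal F$ is rational or that it is composed of matrix products. If $X$ has the residual $rr^H$, then $X+xx^H$ has the residual
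$$rr^H+\mathcal F(X+xx^H)-\mathcal F(X).$$
We say that $\mathcal F$ admits an ADI step if, for an open set of pairs $(X,rr^H)$, this matrix can be made positive semidefinite of rank at most one by a family of updates with one complex parameter (Definition 4.1).

Suppose that $\mathcal F$ has a convex domain, and that some $\mathcal F'(X_0)$ is invertible and maps a matrix of rank three to a matrix of rank at least six. Our main result, Theorem 4.2, states that $\mathcal F$ admits an ADI step if and only if
$$\mathcal F(X_0+\Delta)=\mathcal F(X_0)+U\hat\Delta\,(I-M\hat\Delta)^{-1}U^H,\qquad \hat\Delta=\begin{bmatrix}\Delta_1&0\\0&-\Delta_2\end{bmatrix}. \tag{1.3}$$
Here $U\in\mathbb C^{n\times 2n}$, $M=M^H\in\mathbb C^{2n\times2n}$, and each $\Delta_i$ stands for a fixed choice of $\Delta$ or $\Delta^T$. With $U=\hat A^H$ and $M=-\hat B\Sigma^{-1}\hat B^H$, the last term of (1.3) takes the familiar form
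$$\hat A^H\hat\Delta\hat A-\hat A^H\hat\Delta\hat B\,(\Sigma+\hat B^H\hat\Delta\hat B)^{-1}\hat B^H\hat\Delta\hat A .$$
This covers generalized continuous-time and discrete-time Riccati equations. Thus, under the stated assumptions, the existence of an ADI step characterizes Riccati equations. The same conclusion holds for nonsymmetric equations and steps with two shifts (Theorem 4.5).

The main tool is Theorem 3.2. It identifies the nondegenerate analytic maps whose derivatives send rank one to rank at most $d$ as linear fractional transformations of $d$ copies of $X$ or $X^T$. For $d=1$ this is a local analytic form of the theorems of Hua [8] and Chow [5] on adjacency-preserving maps. See [12] for the local theory and [6] for results without continuity assumptions. The case needed for ADI is $d=2$, and we know of no earlier version for nonlinear maps with $d\ge2$. As in the classical proofs of Liouville-type theorems, we show that the map is determined by its first two derivatives.

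The number $d$ also governs the equations that admit no ADI step. We extend the theorem of Bertram and Faßbender to every $d\ge2$. For generic equations without transposes and sufficiently large $n$, we then show that the smallest residual rank among all matrices of rank $k$ is $p+(d-2)k$ (Theorem 5.2). This bound makes no assumption on how the approximation is computed. In its range of validity, it shows that the residual ranks in [7] cannot be lowered.

Section 2 treats linear maps, and Section 3 passes to nonlinear maps. The classification is proved in Section 4, where we also examine its assumptions. Section 5 deals with the growth of the residual rank.

## 2. Preliminaries and Auxiliary Results for Linear Maps

The letters $z=(x,y)$ and $w$ denote elements of $\mathbb C^n\times\mathbb C^n$, and $q(z)=xy^T$. We write $\operatorname{col}G$ and $\operatorname{row}G$ for the column and row space of $G$. A statement holds *generically* if it holds outside a proper algebraic subset. We will use repeatedly that a rational function $f$ satisfying $f(z+z')=f(z)+f(z')$ generically is linear. Indeed, differentiation with respect to $z$ shows that $f'$ is constant.

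**Definition 2.1.** The *degree* of a nonzero linear map $L:\mathbb C^{n\times n}\to\mathbb C^{n\times n}$ is $d=\max_z\operatorname{rank}L(q(z))$. The map is *nondegenerate* if $\operatorname{rank}L(\Delta)=3d$ for some $\Delta$ of rank three.

For example, $\Delta\mapsto A^H\Delta+\Delta A$ is nondegenerate of degree two as soon as $[Z\ \ A^HZ]$ has rank six for some $Z\in\mathbb C^{n\times3}$.

We call matrices *independent* if their column spaces form a direct sum and their row spaces form a direct sum. A sum of three matrices of rank at most $d$ has rank $3d$ exactly when they are independent and of rank $d$. Hence $L$ is nondegenerate if and only if $L(q(z_1))$, $L(q(z_2))$, $L(q(z_3))$ are generically independent.

Finally, a matrix $H$ is *tangent at* $G$ if $H\ker G\subset\operatorname{col}G$.

**Lemma 2.2.**

(a) *Let $G(t)$ and $\tilde G(t)$ be analytic curves of matrices of rank at most $d$, with $\operatorname{rank}G(0)=d$. If $G(t)-\tilde G(t)=t^kH+O(t^{k+1})$ for some $k\ge1$, then $H$ is tangent at $G(0)$.*

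(b) *If $H$ is tangent at two independent matrices $G_1,G_2$, then $H=H_{12}+H_{21}$ with unique matrices $H_{ij}$ such that $\operatorname{col}H_{ij}\subset\operatorname{col}G_i$ and $\operatorname{row}H_{ij}\subset\operatorname{row}G_j$.*

(c) *If $H$ is tangent at three independent matrices, then $H=0$.*

*Proof.* For (a), choose bases such that $G(0)=\operatorname{diag}(I_d,0)$. A nearby matrix has rank at most $d$ if and only if its blocks satisfy $G_{22}=G_{21}G_{11}^{-1}G_{12}$. On both curves the off-diagonal blocks are $O(t)$. The right-hand sides for the two curves therefore differ by $O(t^{k+1})$, and $H_{22}=0$.

For (b) and (c), choose bases in which each $G_l$ is an identity matrix in the $l$th diagonal block and zero elsewhere. One further block row and block column account for the remaining dimensions. Tangency at $G_l$ means that block $(i,j)$ of $H$ vanishes unless $l\in\{i,j\}$. Two such conditions leave only the blocks $(1,2)$ and $(2,1)$, and three leave none. ∎

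For nonnegative integers $a,b$ with $a+b=d$, put
$$\rho(\Delta)=\operatorname{diag}(I_a\otimes\Delta,\ I_b\otimes\Delta^T),$$
$$\sigma(z)=\operatorname{diag}(I_a\otimes x,\ I_b\otimes y),\qquad \tau(z)=\operatorname{diag}(I_a\otimes y,\ I_b\otimes x).$$
Then $\rho(q(z))=\sigma(z)\tau(z)^T$. We also write $z_t=(tx,t^{-1}y)$ for $t\neq0$, so that $q(z_t)=q(z)$.

The next lemma is a linear preserver result in the tradition of [9, 11]. We include a short proof. Its second step uses a standard argument on algebraic reflexivity, cf. [10].

**Lemma 2.3.** *Let $L$ be nondegenerate of degree $d$. Then there are $a,b$ with $a+b=d$ and matrices $U\in\mathbb C^{n\times dn}$, $V\in\mathbb C^{dn\times n}$ such that $L(\Delta)=U\rho(\Delta)V$.*

*Proof.* The function $G(z)=L(q(z))$ is quadratic. Thus
$$G(z+tw)=G(z)+t\,\mathcal B(z,w)+t^2G(w)$$
with a symmetric bilinear map $\mathcal B$. Apply Lemma 2.2(a) with a constant second curve. For generic $(z,w)$, it shows that $\mathcal B(z,w)$ is tangent at $G(z)$, and by symmetry at $G(w)$. Lemma 2.2(b) gives
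$$\mathcal B(z,w)=N(z,w)+N(w,z), \tag{2.1}$$
where $N(z,w)$ has its columns in $\operatorname{col}G(z)$ and its rows in $\operatorname{row}G(w)$. The function $N$ is rational. To see this, take $d$ fixed columns and $d$ fixed rows of $G$ that generically form bases of these spaces. The coefficients of the two summands in (2.1) are then the unique solution of a linear system with polynomial entries. From (2.1) we also obtain $\operatorname{col}G(z+w)\subset\operatorname{col}G(z)+\operatorname{col}G(w)$.

*Step 1: $N$ is bilinear.* For generic $(z,w,w')$, the additivity of $\mathcal B$ yields
$$N(z,w+w')-N(z,w)-N(z,w')=N(w,z)+N(w',z)-N(w+w',z).$$
The columns on the left lie in $\operatorname{col}G(z)$, and those on the right lie in $\operatorname{col}G(w)+\operatorname{col}G(w')$. By nondegeneracy both sides vanish. So $N$ is bilinear, (2.1) holds everywhere, and $N(z,z)=G(z)$. By continuity, for generic $z$ the columns of $N(z,w)$ lie in $\operatorname{col}G(z)$ for every $w$. The corresponding statement holds for rows.

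*Step 2: $N$ factors.* Fix a generic $w_0$, and let the rows of $S_0\in\mathbb C^{d\times n}$ be a basis of $\operatorname{row}G(w_0)$. Then $N(z,w_0)=P(z)S_0$ with a linear function $P(z)\in\mathbb C^{n\times d}$. Since $P(w_0)$ has rank $d$, the columns of $P(z)$ are generically a basis of $\operatorname{col}G(z)$.

Now fix any $w$, and write $N(z,w)=P(z)T(z)$ for generic $z$. Additivity in $z$ gives
$$P(z)\big(T(z+z')-T(z)\big)+P(z')\big(T(z+z')-T(z')\big)=0 .$$
Generically $[P(z)\ \ P(z')]$ has full column rank, so $T(z)=T(z')$. Hence $N(z,w)=P(z)S(w)$ with a linear function $S(w)\in\mathbb C^{d\times n}$.

*Step 3: separation of $x$ and $y$.* Write $P(z)=P_1(x)+P_2(y)$ and $S(z)=S_1(x)+S_2(y)$. Since $G(z_t)=G(z)$ and $\mathcal B(z_t,w_t)=\mathcal B(z,w)$, uniqueness in (2.1) gives $N(z_t,w_t)=N(z,w)$. Comparing powers of $t$, we find
$$P_1(x)S_1(x')=0,\qquad P_2(y)S_2(y')=0$$
for all arguments. Let $\mathcal K_i\subset\mathbb C^d$ be the span of the columns of all values of $S_i$. As $S(z)$ generically has rank $d$, we have $\mathcal K_1+\mathcal K_2=\mathbb C^d$. Every $P(z)$ vanishes on $\mathcal K_1\cap\mathcal K_2$, so the sum is direct.

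Take a basis of $\mathbb C^d$ whose first $a$ vectors span $\mathcal K_2$ and whose last $b$ vectors span $\mathcal K_1$. In this basis the first $a$ columns of $P$ depend only on $x$, and the first $a$ rows of $S$ depend only on $y$. For the last $b$ columns and rows the roles are reversed. That is,
$$P(z)=U\sigma(z),\qquad S(z)=\tau(z)^TV \tag{2.2}$$
for suitable $U$ and $V$. Thus $L(q(z))=U\rho(q(z))V$, and the matrices $q(z)$ span $\mathbb C^{n\times n}$. ∎

## 3. Auxiliary Results for Nonlinear Maps

We now consider linear fractional transformations
$$\mathcal F(X_0+\Delta)=\mathcal F(X_0)+U\rho(\Delta)\big(I-M\rho(\Delta)\big)^{-1}V,\qquad M\in\mathbb C^{dn\times dn}. \tag{3.1}$$
Their form does not depend on the base point. Let $D=\rho(X-X_0)$ with $I-MD$ nonsingular. The identity
$$D'(I-MD')^{-1}-D(I-MD)^{-1}=(I-DM)^{-1}(D'-D)(I-MD')^{-1}$$
gives
$$\mathcal F(X+\Delta)=\mathcal F(X)+U_X\rho(\Delta)\big(I-M_X\rho(\Delta)\big)^{-1}V_X, \tag{3.2}$$
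where
$$U_X=U(I-DM)^{-1},\qquad M_X=(I-MD)^{-1}M,\qquad V_X=(I-MD)^{-1}V.$$
In particular, $\mathcal F'(X)[\Delta]=U_X\rho(\Delta)V_X$ has degree at most $d$. Our aim is the converse. We first recover $M$ from the second derivative.

**Lemma 3.1.** *Let $L(\Delta)=U\rho(\Delta)V$ be nondegenerate of degree $d=a+b$. Let $H$ be a symmetric bilinear map such that $H[\Delta,q(z)]$ is tangent at $L(q(z))$ for generic $z$ and all $\Delta$. Then there is a unique $M$ with*
$$H[\Delta,\Delta']=U\rho(\Delta)M\rho(\Delta')V+U\rho(\Delta')M\rho(\Delta)V .$$

*Proof.* Define $P$ and $S$ by (2.2). By symmetry and Lemma 2.2(b), there is a unique rational function $\mu$ with values in $\mathbb C^{d\times d}$ such that
$$H[q(z),q(w)]=P(z)\mu(z,w)S(w)+P(w)\mu(w,z)S(z). \tag{3.3}$$
Apply $H[\,\cdot\,,q(w)]$ to the identity $q(z+z')+q(z-z')=2q(z)+2q(z')$, and expand by (3.3). Generically $[P(z)\ \ P(z')\ \ P(w)]$ has full column rank, and the matrix formed by stacking $S(z),S(z'),S(w)$ has full row rank. We may therefore compare coefficients. The coefficients between $P(z)$ and $S(w)$, and between $P(z')$ and $S(w)$, give
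$$\mu(z+z',w)+\mu(z-z',w)=2\mu(z,w),\qquad \mu(z+z',w)-\mu(z-z',w)=2\mu(z',w).$$
Adding these shows that $\mu$ is additive in its first argument. The coefficients between $P(w)$ and $S(z)$, and between $P(w)$ and $S(z')$, give additivity in the second argument in the same way. Hence $\mu$ is bilinear.

Let $D_t=\operatorname{diag}(tI_a,t^{-1}I_b)$. Then $P(z_t)=P(z)D_t$ and $S(z_t)=D_t^{-1}S(z)$. Uniqueness in (3.3) yields
$$\mu(z_t,w)=D_t^{-1}\mu(z,w),\qquad \mu(w,z_t)=\mu(w,z)D_t .$$
Thus the first $a$ rows of $\mu(z,w)$ depend on $z$ only through $y$, and the last $b$ rows only through $x$. The first $a$ columns of $\mu(w,z)$ depend on $z$ only through $x$, and the last $b$ columns only through $y$. This means that $\mu(z,w)=\tau(z)^TM\sigma(w)$ for a unique $M$. Substitution into (3.3) proves the claim for arguments of rank one, and bilinearity does the rest. ∎

**Theorem 3.2.** *Let $\mathcal F$ be holomorphic near $X_0\in\mathbb C^{n\times n}$ with values in $\mathbb C^{n\times n}$. Suppose that $\mathcal F'(X_0)$ is nondegenerate of degree $d$, and that $\mathcal F'(X)$ has degree at most $d$ for all $X$ near $X_0$. Then $\mathcal F$ has the form (3.1) near $X_0$, with $a+b=d$.*

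*Proof.* We may take $X_0=0$. Lemma 2.3 gives $\mathcal F'(0)[\Delta]=U\rho(\Delta)V$. Put $G(z)=\mathcal F'(0)[q(z)]$. The curve
$$\mathcal F'(t\Delta)[q(z)]=G(z)+t\,\mathcal F''(0)[\Delta,q(z)]+O(t^2)$$
consists of matrices of rank at most $d$. By Lemma 2.2(a), we can apply Lemma 3.1 to $\mathcal F''(0)$. Let $\mathcal G$ be the right-hand side of (3.1) with the resulting $M$. Then $\mathcal F$ and $\mathcal G$ agree to second order at $0$.

Suppose that they are not equal. Let $k\ge3$ be the smallest order for which the symmetric $k$-linear map $H=\mathcal F^{(k)}(0)-\mathcal G^{(k)}(0)$ is nonzero. Then
$$\mathcal F'(t\Delta)[q(z)]-\mathcal G'(t\Delta)[q(z)]=\frac{t^{k-1}}{(k-1)!}\,H[\Delta,\dots,\Delta,q(z)]+O(t^k).$$
Both curves on the left have rank at most $d$, the second by (3.2). By Lemma 2.2(a) and polarization, $H[\Delta^{(1)},\dots,\Delta^{(k-1)},q(z)]$ is tangent at $G(z)$ for generic $z$ and arbitrary $\Delta^{(i)}$. Since $H$ is symmetric, the matrix
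$$H[q(z_1),q(z_2),q(z_3),\Delta^{(4)},\dots,\Delta^{(k)}]$$
is generically tangent at the three independent matrices $G(z_1),G(z_2),G(z_3)$. It vanishes by Lemma 2.2(c). Continuity and multilinearity give $H=0$, a contradiction. ∎

Next we specialize to the real vector space $\mathbb H$ of Hermitian $n\times n$ matrices.

**Corollary 3.3.** *Let $\mathcal F$ be real analytic near $X_0\in\mathbb H$ with values in $\mathbb H$, and let $d\ge1$. Suppose that $\operatorname{rank}\mathcal F'(X)[xx^H]\le d$ for all $x$ and all $X$ near $X_0$. Suppose also that $\mathcal F'(X_0)$ maps some Hermitian matrix of rank three to a matrix of rank $3d$. Then, near $X_0$,*
$$\mathcal F(X_0+\Delta)=\mathcal F(X_0)+U\hat\Delta(I-M\hat\Delta)^{-1}U^H,\qquad\hat\Delta=\operatorname{diag}(\varepsilon_1\Delta_1,\dots,\varepsilon_d\Delta_d), \tag{3.4}$$
*where $M=M^H$, $\varepsilon_i=\pm1$, and each $\Delta_i$ is a fixed choice of $\Delta$ or $\Delta^T$.*

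*Proof.* The power series of $\mathcal F$ defines a holomorphic map near $X_0$ in $\mathbb C^{n\times n}=\mathbb H+\mathrm i\mathbb H$. The minors of order $d+1$ of $\mathcal F'(X)[xy^T]$ are holomorphic in $(X,x,y)$. They vanish for $X=X^H$ and $y=\bar x$, and hence they vanish identically. Theorem 3.2 gives (3.1).

Let $z=(x,\bar x)$. No nonzero polynomial vanishes on all such points, so generic statements hold for almost all $x$, and likewise for pairs. For almost all $x$, the matrix $P(z)S(z)$ is Hermitian of rank $d$. Thus $S(z)=J(x)P(z)^H$ with $J(x)$ Hermitian and nonsingular. Both $P(z)$ and $S(z)$ are additive in $x$, so the argument in Step 2 of Lemma 2.3 shows that $J(x)=J$ is constant. Replacing $x$ by $\mathrm ix$ shows that $J$ commutes with $\operatorname{diag}(I_a,-I_b)$.

For nonsingular $T=\operatorname{diag}(T_a,T_b)$, the matrix $T\otimes I$ commutes with $\rho(\Delta)$. We may therefore replace $U,M,V$ by
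$$U(T\otimes I),\qquad (T\otimes I)^{-1}M(T\otimes I),\qquad (T\otimes I)^{-1}V.$$
This replaces $J$ by $T^{-1}JT^{-H}$, so we can arrange that $J=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_d)$. Then $V=(J\otimes I)U^H$. After renaming $(J\otimes I)M$ as $M$, (3.1) becomes (3.4).

The quadratic term $U\hat\Delta M\hat\Delta U^H$ is Hermitian for all $\Delta\in\mathbb H$. It is thus unchanged when $M$ is replaced by $M^H$. The uniqueness in Lemma 3.1 gives $M=M^H$. ∎

Formula (3.2) carries over to (3.4), with $V_X=U_X^H$ and $M_X=M_X^H$. Let $x_i=x$ if $\Delta_i=\Delta$, and $x_i=\bar x$ otherwise. With $\sigma=\operatorname{diag}(x_1,\dots,x_d)$ and $J=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_d)$, we obtain
$$\mathcal F(X+txx^H)-\mathcal F(X)=P\,(t^{-1}J-\mu)^{-1}P^H,\qquad P=U_X\sigma,\quad\mu=\sigma^HM_X\sigma . \tag{3.5}$$

## 4. Main Result

We return to equation (1.2). Let $\Omega\subset\mathbb H$ be open and convex, and let $\mathcal F:\Omega\to\mathbb H$ be real analytic. Denote by $\mathbb P$ the connected manifold of positive semidefinite $n\times n$ matrices of rank one. As the constant term $Q$ is arbitrary, the iterate $X$ and its residual $R=\mathcal F(X)+Q$ are independent variables.

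**Definition 4.1.** An *ADI step* for $\mathcal F$ is a continuously differentiable map $(X,R,s)\mapsto\Delta\in\mathbb P$, defined on a nonempty open set $\mathcal W\subset\Omega\times\mathbb P\times\mathbb C$, with the following properties.

- We have $X+\Delta\in\Omega$, and the new residual $R_+=R+\mathcal F(X+\Delta)-\mathcal F(X)$ is positive semidefinite of rank at most one.
- For fixed $(X,R)$, different shifts $s$ give different residuals $R_+$.

The definition involves only the case $p=1$, and $\mathcal W$ may be arbitrarily small. It does not refer to linear systems, Krylov subspaces or convergence. Throughout we make the following assumption.

**(A)** For some $X_0\in\Omega$, the derivative $\mathcal F'(X_0)$ is invertible and maps a matrix of rank three to a matrix of rank at least six.

Let us first construct a step when $\mathcal F$ has the form (1.3), so that $J=\operatorname{diag}(1,-1)$. Let $R=rr^H$, $U_X=[U_1\ \ U_2]$ and $\alpha=(s,1)^T$ with $|s|<1$. Determine $x$ from
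$$sU_1x_1+U_2x_2=r . \tag{4.1}$$
This system is linear over $\mathbb R$, and it says that $P\alpha=r$. By (3.5), the update $\Delta=txx^H$ leads to
$$R_+=P(\alpha\alpha^H+T)P^H,\qquad T=(t^{-1}J-\mu)^{-1}.$$
The $2\times2$ matrix $\alpha\alpha^H+T$ is singular if and only if $1+\alpha^HT^{-1}\alpha=0$, that is,
$$t=\frac{1-|s|^2}{1-\alpha^H\mu\alpha}. \tag{4.2}$$
For small $x$ we have $t>0$, and $T$ is indefinite. Then $\alpha\alpha^H+T$ has one zero eigenvalue and one positive eigenvalue. Hence $R_+$ is positive semidefinite of rank at most one.

The following theorem confirms that this is an ADI step and shows that no other equation satisfying (A) has one.

**Theorem 4.2.** *Let $\Omega\subset\mathbb H$ be open and convex, and let $\mathcal F:\Omega\to\mathbb H$ be real analytic and satisfy (A). Then $\mathcal F$ admits an ADI step if and only if it has the Riccati form (1.3) near $X_0$. In that case, (1.3) holds at all points of $\Omega$ at which $I-M\hat\Delta$ is nonsingular.*

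*Proof.* The last assertion follows by multiplying (1.3) by $\det(I-M\hat\Delta)$ and applying the identity theorem.

*Sufficiency.* We show that (4.1) and (4.2) define a step on some open set. Let $X=X_0$ and $|s|=1$. If $P\alpha=0$, then the two columns of $P$ agree up to a unimodular factor. This gives $\mathcal F'(X_0)[xx^H]=PJP^H=0$, and so $x=0$. Thus (4.1) is nonsingular for $|s|=1$, and by continuity for some $s_0$ with $|s_0|<1$.

By (A), there are arbitrarily small vectors $x$ for which $P$ has rank two. Choose one and put $r_0=P\,(s_0,1)^T$. Near $r_0r_0^H$, select a factor $r$ of $R$ that depends smoothly on $R$ and equals $r_0$ at that point. If $x$ is small enough, the construction above is smooth near $(X_0,r_0r_0^H,s_0)$. Moreover, $X+\Delta$ stays in a neighborhood of $X_0$ on which $\mathcal F$ is injective.

Suppose that two shifts $s,s'$ give the same $R_+$. Then they give the same $\Delta$, so the two solutions of (4.1) satisfy $x'=cx$ for a scalar $c$. As $P$ has rank two, (4.1) yields $(s,1)=(c_1s',c_2)$ with $c_i\in\{c,\bar c\}$. Hence $c=1$ and $s=s'$.

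*Necessity, Step 1: the updates fill an open set.* Let an ADI step be given, and put
$$E=\mathcal F(X+\Delta)-\mathcal F(X)=R_+-R .$$
For fixed $(X,R)$, at most one shift gives $E=0$. After shrinking $\mathcal W$, we may therefore assume that $E\ne0$ and that the map
$$\Psi:\mathcal W\to\Omega\times\mathbb P,\qquad\Psi(X,R,s)=(X,\Delta),$$
has constant rank. Its fibers are then manifolds. On a fiber, $X$ and $E$ are fixed. So $R$ determines $R_+$, which determines $s$. Thus the projection onto $R$ is injective on each fiber.

If $E$ has rank one, then $R$ is a real multiple of $E$. If $E$ has rank two, write $E=F\operatorname{diag}(1,-1)F^H$ with $F\in\mathbb C^{n\times2}$. Then $\operatorname{col}R\subset\operatorname{col}E$. The condition $\operatorname{rank}(R+E)\le1$ forces $R=F\gamma\gamma^HF^H$ with $|\gamma_2|^2-|\gamma_1|^2=1$. These matrices are parametrized by $\gamma_1/\gamma_2$ in the open unit disc.

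In both cases the fiber maps continuously and injectively into a manifold of real dimension at most two. By invariance of domain, its dimension is at most two. Since $\dim\mathcal W=\dim(\Omega\times\mathbb P)+2$, the map $\Psi$ is a submersion, and $\Psi(\mathcal W)$ is open.

*Step 2: the form of $\mathcal F$.* The minors of order three of $\mathcal F(X+\Delta)-\mathcal F(X)$ are analytic on
$$\{(X,\Delta)\in\Omega\times\mathbb P:\ X+\Delta\in\Omega\}.$$
This manifold is connected, because convexity allows us to shrink $\Delta$, and $\Omega\times\mathbb P$ is connected. The minors vanish on the open subset $\Psi(\mathcal W)$ and hence everywhere. Take $\Delta=txx^H$, divide by $t$ and let $t\to0$. This gives $\operatorname{rank}\mathcal F'(X)[xx^H]\le2$ for all $X\in\Omega$ and all $x$. By (A), Corollary 3.3 applies with $d=2$. As above, (3.4) extends to all points of $\Omega$ at which the inverse exists.

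*Step 3: the signs.* Choose $(X,xx^H)\in\Psi(\mathcal W)$ such that $U_X$ is defined and $P$ in (3.5) has rank two. This is possible because the two conditions exclude only a proper algebraic subset. By convexity, $E(t)=\mathcal F(X+txx^H)-\mathcal F(X)$ is continuous on $(0,1]$. Put $T(t)=P^+E(t)(P^+)^H$, where $P^+$ is a left inverse of $P$. By (3.5),
$$E(t)=PT(t)P^H,\qquad T(t)(t^{-1}J-\mu)=I$$
for all but finitely many $t\in(0,1]$, and by continuity for all of them. So $T(t)$ is never singular, and its inertia is that of $J$. On the other hand, $E(1)=R_+-R$ has at most one positive and at most one negative eigenvalue. Therefore $J=\operatorname{diag}(1,-1)$ up to the order of the blocks, which gives (1.3). ∎

The invertibility of $\mathcal F'(X_0)$ was used only for sufficiency. Algorithm 1 collects the formulas. For a residual with $p>1$ columns, it can be applied to one column at a time.

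> **Algorithm 1.** ADI step for an equation of the form (1.3).
>
> *Input:* $X$, $U_X$, $M_X$, a residual factor $r$, and a shift with $|s|<1$.
>
> *Output:* the next iterate $X_+$ and its residual factor $r_+$.
>
> 1. Solve (4.1) for $x$.
> 2. Set $\sigma=\operatorname{diag}(x_1,x_2)$, $\mu=\sigma^HM_X\sigma$ and $\alpha=(s,1)^T$.
> 3. Compute $t$ from (4.2), and set $X_+=X+txx^H$.
> 4. Factor $\alpha\alpha^H+(t^{-1}J-\mu)^{-1}=\gamma\gamma^H$, and set $r_+=U_X\sigma\gamma$.

**Remark 4.3.** The CARE (1.1) corresponds to $X_0=0$, $\Delta_1=\Delta_2=\Delta$ and
$$U=\tfrac1{\sqrt2}\,[A^H+I\ \ \ A^H-I],\qquad M=-\tfrac12\begin{bmatrix}B\\B\end{bmatrix}\begin{bmatrix}B\\B\end{bmatrix}^H .$$
Let $\lambda=(1-s)/(1+s)$ and $\hat z=(A^H-XBB^H-\lambda I)^{-1}r$. Algorithm 1 then produces the update
$$\Delta=\frac{2\operatorname{Re}\lambda}{1+\|B^H\hat z\|^2}\,\hat z\hat z^H .$$
This is the RADI step [2], in the scaling of [4, Algorithm 3].

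**Remark 4.4.** Without transposes, the solutions of (1.2), (1.3) belong to deflating subspaces, just as for the standard Riccati equations. Take $X_0=0$ and $\mathcal F(0)=0$. By (A), $V=U^H$ has full column rank. Let $V^+$ be a left inverse of $V$, and let the rows of $V^\perp$ be a basis of its left null space. For a solution $X$, the matrix $v=(I-M\hat X)^{-1}V$ has rank $n$ and satisfies
$$V^\perp(I-M\hat X)v=0,\qquad\big(QV^+(I-M\hat X)+U\hat X\big)v=0 .$$
In terms of the two blocks $v_1,v_2$ of $v$, these equations read
$$\mathcal M_1\begin{bmatrix}I\\X\end{bmatrix}v_1=\mathcal M_2\begin{bmatrix}I\\X\end{bmatrix}v_2$$
with $2n\times2n$ matrices $\mathcal M_i$ that do not depend on $X$. So the graph of $X$ is a deflating subspace of $\mathcal M_1-\lambda\mathcal M_2$.

### 4.1. Nonsymmetric equations

Now let $\Omega\subset\mathbb C^{n\times n}$ be open and convex, and let $\mathcal F:\Omega\to\mathbb C^{n\times n}$ be holomorphic. Let $\mathbb V$ be the manifold of matrices of rank one. A *two-shift ADI step* is a holomorphic map $(X,R,s)\mapsto\Delta\in\mathbb V$ on a nonempty open subset of $\Omega\times\mathbb V\times\mathbb C^2$ with the following properties.

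- We have $X+\Delta\in\Omega$, and $R_+$ has rank one.
- Both the column space and the row space of the residual change, that is, $\operatorname{rank}(R_+-R)=2$.
- For fixed $(X,R)$, different $s$ give different $R_+$.

**Theorem 4.5.** *Let $\mathcal F$ be holomorphic on an open convex set and satisfy (A). Then $\mathcal F$ admits a two-shift ADI step if and only if it has the form (3.1) near $X_0$ with $a+b=2$.*

*Proof.* Suppose that a step exists. If $E=R_+-R=F_1F_2$ is a rank factorization, then $R=-F_1\Pi F_2$ with an idempotent $2\times2$ matrix $\Pi$ of rank one. These idempotents form a manifold of complex dimension two. Steps 1 and 2 of the previous proof therefore apply with complex dimensions, and Theorem 3.2 gives (3.1) with $d=2$.

Conversely, let (3.1) hold with $d=2$. For $R=uv^T$, $\alpha=(s_1,1)^T$ and $\beta=(s_2,1)^T$, determine $z=(x,y)$ from the linear system
$$P(z)\alpha=u,\qquad\beta^TS(z)=v^T, \tag{4.3}$$
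where $P(z)=U_X\sigma(z)$ and $S(z)=\tau(z)^TV_X$. Put
$$\mu=\tau(z)^TM_X\sigma(z),\qquad t=\frac{\beta^T\alpha}{\beta^T\mu\alpha-1},\qquad\Delta=t\,xy^T .$$
By (3.2), $R_+=P(z)\big(\alpha\beta^T+(t^{-1}I-\mu)^{-1}\big)S(z)$. The choice of $t$ makes the middle factor singular.

We check that (4.3) is nonsingular at $X_0$ for generic $s$. Let $L=\mathcal F'(X_0)$, and let $U_i,V_i$ be the blocks of $U,V$. Suppose that $\alpha,\beta$ are any nonzero vectors with $\beta^T\alpha=0$, and that $z$ solves the homogeneous system. Then the columns of $S(z)$ are multiples of $\alpha$. Thus $L(xy^T)=P(z)S(z)=0$, and $x=0$ or $y=0$.

If $a=2$ or $b=2$, the system decouples into the pencils $\alpha_1U_1+\alpha_2U_2$ and $\beta_1V_1+\beta_2V_2$. Each pencil is singular for some nonzero parameter vector. If one of them were singular for all parameters, we would obtain a solution as above with $x\ne0$ and $y\neq0$. So both pencils are regular.

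If $a=b=1$, take $s_1s_2=-1$. A homogeneous solution with $y=0$ satisfies $U_1x=0$ and $x^TV_2=0$. Then $L(x\eta^T)=0$ for every $\eta$, and $x=0$. The case $x=0$ is symmetric.

Hence the determinant of (4.3) is a nonzero polynomial in $s$. Choose $s$ such that neither this determinant nor $\beta^T\alpha$ vanishes. Choose a small $z$ such that $P(z)$ and $S(z)$ have rank two. Near the resulting point, with a holomorphic choice of $u$ and $v$, the formulas define a map with the first two properties. If $s$ and $s'$ give the same $R_+$, then local injectivity of $\mathcal F$ implies $z'=(cx,c'y)$. The second entries of $\alpha$ and $\beta$ in (4.3) force $c=c'=1$, and then $s=s'$. ∎

The case $b=0$ contains Sylvester equations and the nonsymmetric Riccati equations of [17, 19]. The case $a=b=1$ contains T-Sylvester equations and T-Riccati equations $DX+X^TA-X^TBX+Q=0$.

### 4.2. The role of the assumptions

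*The rank condition.* The rank condition in (A) cannot be omitted. Let
$$\mathcal F(X)=-X+f(X)e_1e_1^H,\qquad f(X)=2\exp(\operatorname{tr}X).$$
Then $\mathcal F'(0)$ is invertible. Take $X$ near $0$ and a small $r$ that is not a multiple of $e_1$. Put $x=c\,(r-se_1)$ and $\varphi=f(X+xx^H)-f(X)>0$. The update $xx^H$ yields a positive semidefinite residual of rank one if $c^{-2}=1+|s|^2/\varphi$. The implicit function theorem solves this equation for $c>0$ near $s=0$. So $\mathcal F$ admits an ADI step, although it is not rational.

The equations excluded in this way have very simple derivatives. By Step 2 of the proof of Theorem 4.2, an ADI step forces degree at most two even without (A). Let $L$ be degenerate of degree $d\le2$. Suppose, say, that the column spaces of three generic matrices $L(q(z_l))$ are dependent. Projecting out two of them removes at most $2d$ rows and lowers the degree. By Lemma 2.3, at most six rows and columns have to be removed in total, in suitable bases, to leave zero or a single term $U\Delta V$ or $U\Delta^TV$.

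*The free shift.* Let $\mathcal F(X)=K\circ X$ be the entrywise product with a matrix without zero entries. Its degree is $\operatorname{rank}K$, which can be arbitrary. Nevertheless, an update $xe_1^T$ annihilates the first column of a rank-one residual and leaves a residual of rank at most one. The existence of isolated steps therefore does not imply Riccati structure.

*The rank of the update.* The operator $L(X)=A^2X+AXB+XB^2$ has degree three in general. Since $L(AS-SB)=A^3S-SB^3$, an ADI step $S$ for the latter operator gives an update $AS-SB$ of rank two that preserves a rank-one residual. Such updates lie outside Theorems 4.2 and 4.5. The next section shows that, for large $n$, they require special coefficients.

## 5. Equations of Higher Degree

We now drop every assumption on how an approximate solution is generated. Consider an equation of the form (3.1) without transposes,
$$0=\mathcal R(X)=C_1C_2^T+U(I_d\otimes X)\big(I-M(I_d\otimes X)\big)^{-1}V, \tag{5.1}$$
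with $d\ge2$ and $C_1,C_2\in\mathbb C^{n\times p}$. The $n\times n$ blocks of $U$ and $V$ are denoted by $U_i$ and $V_i$. For $M=0$, this is the multi-term Sylvester equation $C_1C_2^T+\sum_iU_iXV_i=0$.

Another instance is the stochastic CARE with $r$ noise terms,
$$C^HC+A^HX+XA+\sum_{i=1}^rN_i^HXN_i-\Phi_1\Big(I+\sum_{i=1}^rB_i^HXB_i\Big)^{-1}\Phi_2=0, \tag{5.2}$$
where $\Phi_1=XB+\sum_iN_i^HXB_i$ and $\Phi_2=B^HX+\sum_iB_i^HXN_i$. Here $d=r+2$, $C_1=C^H$ and $C_2=C^T$. With semicolons separating block rows,
$$U=[A^H\ \ I\ \ N_1^H\ \cdots\ N_r^H],\qquad V=[I;A;N_1;\dots;N_r],$$
$$M=-[0;B;B_1;\dots;B_r]\,[B^H\ \ 0\ \ B_1^H\ \cdots\ B_r^H].$$

### 5.1. Approximate solutions on prescribed subspaces

Let $X=ZYW^T$, where $Z,W\in\mathbb C^{n\times k}$ have full column rank and $Y$ is nonsingular. Put
$$P_1=[C_1\ \ U_1Z\ \cdots\ U_dZ],\qquad P_2=[C_2\ \ V_1^TW\ \cdots\ V_d^TW],$$
$$\Gamma=\operatorname{diag}\big(I_p,\ I_d\otimes Y^{-1}-(I_d\otimes W)^TM(I_d\otimes Z)\big).$$
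The residual is defined exactly when $\Gamma$ is nonsingular, and then $\mathcal R(X)=P_1\Gamma^{-1}P_2^T$.

Let the $\nu_i$ columns of $K_i$ be a basis of $\ker P_i$. The space $\operatorname{col}P_2^T=\ker K_2^T$ has dimension $p+dk-\nu_2$. A vector in this space is annihilated by $P_1\Gamma^{-1}$ exactly when it has the form $\Gamma K_1c$ with $K_2^T\Gamma K_1c=0$. Therefore
$$\operatorname{rank}\mathcal R(X)=p+dk-\nu_1-\nu_2+\operatorname{rank}(K_2^T\Gamma K_1). \tag{5.3}$$
If the columns of $K_i$ are a basis of only a subspace of $\ker P_i$, the right-hand side is still an upper bound. Indeed, $P_i$ is then a left multiple of a matrix whose kernel is that subspace.

The relations $P_iK_i=0$ take the place of the block rational Arnoldi decomposition in [4]. For $\nu_1=\nu_2=k$, formula (5.3) gives the following result.

**Theorem 5.1.** *Suppose that the kernels of $P_1$ and $P_2$ have dimension $k$. Let $Y$ be nonsingular, and let $\mathcal R(ZYW^T)$ be defined. Then this residual has rank at least $p+(d-2)k$. Equality holds if and only if $Y^{-1}$ solves the $k\times k$ linear matrix equation*
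$$K_2^T\Gamma K_1=0 . \tag{5.4}$$
*In particular, if (5.4) has a unique solution, then at most one such $Y$ attains the bound.*

To recover the result of [4], take (5.2) with $r=0$ and $W=\bar Z$. Suppose that $A^HZ=C^Hh+ZH$ and that $[C^H\ \ Z]$ has full column rank. Then $K_1=[-h;I;-H]$ and $\bar K_2=[-h;-H;I]$. Equation (5.4) becomes
$$Y^{-1}H+H^HY^{-1}=Z^HBB^HZ+h^Hh,$$
which is the Lyapunov equation behind [4, Theorem 4.1].

### 5.2. Growth of the residual rank

A smaller residual rank would require larger kernels. We rule these out for generic coefficients by a dimension count of the kind used for general representations of quivers [14] and for dimension expanders [13].

**Theorem 5.2.** *Let $d\ge2$, $p,k\ge1$, $\varrho=p+(d-2)k$ and $n\ge k+\varrho$.*

(a) *There is a proper algebraic subset $\mathcal E\subset\mathbb C^{n\times(p+dn)}$ with the following property. If $[C_1\ \ U]$ and $[C_2\ \ V^T]$ lie outside $\mathcal E$, then for every $M$ and every $X$ of rank $k$ at which (5.1) is defined,*
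$$\operatorname{rank}\mathcal R(X)\ge\varrho\Big(1-\frac{2k}{n-\varrho}\Big).$$
*If moreover $n\ge(k+1)\varrho$, then $\operatorname{rank}\mathcal R(X)\ge\varrho$.*

(b) *For each $M$ and generic $(C_1,C_2,U,V)$, there is a matrix $X$ of rank $k$ with $\operatorname{rank}\mathcal R(X)\le\varrho$.*

*Proof.* (a) Put $e=\lceil k\varrho/(n-\varrho)\rceil\ge1$. Let $\mathcal I$ be the set of pairs $([C_1\ \ U],\operatorname{col}Z)$ for which $\dim\ker P_1\ge k+e$. Here $\operatorname{col}Z$ ranges over the Grassmannian of $k$-dimensional subspaces, which has dimension $k(n-k)$. Let $\mathcal E$ be the projection of $\mathcal I$ onto the first factor. It is algebraic because the Grassmannian is projective.

For fixed $Z$, the map $[C_1\ \ U]\mapsto P_1$ is a linear surjection onto $\mathbb C^{n\times(\varrho+2k)}$. In that space, the matrices with a kernel of dimension at least $k+e$ form a set that is empty or has codimension
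$$(k+e)(n-\varrho-k+e)=k(n-k)+e(n-\varrho+e)-k\varrho>k(n-k).$$
Thus $\dim\mathcal I<n(p+dn)$, and $\mathcal E$ is a proper subset.

Outside $\mathcal E$ we have $\nu_1,\nu_2\le k+e-1$ for all $Z$ and $W$. By (5.3),
$$\operatorname{rank}\mathcal R(X)\ge\varrho-2(e-1).$$
Both claims follow, since $e-1<k\varrho/(n-\varrho)$, and since $e=1$ when $n\ge(k+1)\varrho$.

(b) Fix pairwise distinct numbers $s_1,\dots,s_k,t_1,\dots,t_k$, and let $c_i$ be the first column of $C_i$. As the columns of $Z$ and $W$, take
$$x_j=(U_1-s_jU_2)^{-1}c_1,\qquad y_l=(t_lV_1+V_2)^{-T}c_2 .$$
The $k$ independent vectors $[-e_1;e_j;-s_je_j;0]$ lie in $\ker P_1$. The $k$ independent vectors $[-e_1;t_le_l;e_l;0]$ lie in $\ker P_2$. With these as the columns of $K_1$ and $K_2$, equation (5.4) reads
$$(s_j-t_l)\,(Y^{-1})_{lj}=1-\gamma_{lj},$$
where $\gamma_{lj}$ is bilinear in $(y_l,x_j)$. By the remark after (5.3), the resulting $X$ has a residual of rank at most $\varrho$, provided that $Z$ and $W$ have full rank and that the matrices $Y^{-1}$ and $\Gamma$ so defined are nonsingular.

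These conditions ask that certain rational functions of the data do not vanish, so one example suffices. Take $U_2=V_1=I$, and take $U_1$ and $V_2$ diagonal with generic entries. Let $c_2$ be the vector of ones and $c_1=\epsilon c_2$ with $\epsilon\neq0$. Then $Z/\epsilon$ and $W$ are Cauchy matrices and have full rank. As $\epsilon\to0$, the matrix $Y^{-1}$ tends to the nonsingular Cauchy matrix with entries $1/(s_j-t_l)$, and $\Gamma$ tends to a nonsingular matrix as well. ∎

For generic data and $n\ge(k+1)\varrho$, the minimal residual rank is therefore exactly $p+(d-2)k$. It is independent of $k$ only for $d=2$.

### 5.3. Stochastic Riccati equations

The coefficients of (5.2) are not independent of one another, but the lower bound still applies.

**Corollary 5.3.** *Let $k\ge1$ and $n\ge(k+1)(p+rk)$. For generic real or complex $(A,N_1,\dots,N_r,C)$ and arbitrary $B,B_1,\dots,B_r$, every matrix of rank $k$ at which (5.2) is defined has a residual of rank at least $p+rk$.*

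*Proof.* The set $\mathcal E$ constructed above is invariant under multiplication from the left by nonsingular matrices. It therefore cannot contain all $[C_1\ \ U]$ with $U_2=I$. So it meets this affine space in a proper algebraic subset, which cannot contain all real points. The set $\mathcal E$ is also invariant under complex conjugation and under permutations of the blocks $U_i$. For (5.2), these two operations take $[C_1\ \ U]$ to $[C_2\ \ V^T]$. Theorem 5.2(a) now applies with $d=r+2$. ∎

The choice $B=B_i=0$ covers generalized Lyapunov equations.

**Remark 5.4.** Let $r\ge1$. After $j$ steps without truncation, the method of Guo and Liang [7, Algorithm 1 and Section 3.1] has a solution factor with $k_j=p\big((r+1)^j-1\big)/r$ columns. Its residual factor has size $p(r+1)^j=p+rk_j$. Suppose that the $k_j$ columns are independent and that Corollary 5.3 applies with $k=k_j$. Then no matrix of the same rank has a residual of smaller rank. In this situation, the growth of the residual is a property of the equation, and no other algorithm can avoid it.

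## 6. Concluding Remarks

Among analytic matrix equations satisfying (A), we have determined all those for which a rank-one update with a free shift can preserve a rank-one residual. They are the Riccati equations (1.3) and their nonsymmetric counterparts. The classification follows from a rigidity theorem that holds in every degree $d$. For generic equations without transposes and $n\ge(k+1)(p+(d-2)k)$, the degree also determines the smallest residual rank $p+(d-2)k$ of a matrix of rank $k$.

Our results concern exact ranks. They do not address convergence, the choice of shifts, or the accuracy that can be reached when residuals are truncated. We have also not classified the special coefficients, such as those in the last example of Section 4.2, for which updates of higher rank keep the residual rank bounded.
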